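\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\by}{\bm{y}}
\newcommand{\hg}{\hat{\bm{g}}}
\newcommand{\vs}{\bm{v}^{\sharp}}
\newcommand{\vo}{\bm{v}^{\mathrm{out}}}
\newcommand{\bet}{\bm{\eta}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

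\journal{ }

\begin{document}

\begin{frontmatter}
\title{Blind Deconvolution with Oracle Accuracy for Arbitrary Blur and Noise via Recentered Non-smooth Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study blind deconvolution of a signal with $m$ entries that lies in a known random subspace.
Existing guarantees deteriorate unless the filter has a nearly flat spectrum, which a wide blur kernel never has.
We prove a guarantee with no condition on the spectrum of the filter or on the size and law of the noise.
The method needs one vector correlated with the signal, such as the constant image.
After logarithmically many rounds of convex programming, its squared error is at most $1+\varepsilon$ times that of the best rational filter chosen with knowledge of the true signal.
This benchmark includes Tikhonov deblurring with the true kernel and the best regularization parameter.
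For a one-dimensional kernel with $d_1$ taps, a subspace of codimension $O(\varepsilon^{-1}d_1\log^2(em/d_1))$ suffices, while $d_1-1$ is necessary.
For images, codimension $O(\varepsilon^{-1}\sqrt{d_1m}\log^2(em/d_1))$ suffices.
It drops to $O(\varepsilon^{-1}d_1m^{\sigma})$, for any fixed $\sigma>0$, when the benchmark filters have polynomial dynamic range.
\end{abstract}
\begin{keyword}
Blind deconvolution \sep oracle inequality \sep rational approximation \sep image deblurring
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let a signal $\bg\in\R^m$ be blurred by a filter $\bm{f}\in\R^m$ and corrupted by noise $\bm{n}$, so that we observe
\begin{align}
  \label{eq:model}
  \tilde{\by}=\bm{f}*\bg+\bm{n}.
\end{align}
Blind deconvolution asks for $\bg$ when $\bm{f}$ is also unknown.
We treat signals ($D=1$) and images ($D=2$) on the periodic grid $\mathbb{Z}_n^D$, where $m=n^D$.
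Following~\cite{ahmed14}, we let $\bm{f}\neq\bm{0}$ be supported in $\{0,\dots,b-1\}^D$, which gives $d_1=b^D$ unknowns, and we let $\bg=\tilde{\bm{A}}\bm{x}^{\circ}$ for a known $\tilde{\bm{A}}\in\R^{m\times d_2}$.
The amount of prior information is the codimension $r=m-d_2$.
By a dimension count, $r\geq d_1-1$ is necessary to determine a generic pair up to scaling (see also~\cite{kech17}).

Takahashi, Tanaka, and Ikeda~\cite{takahashi22} combine this model with a non-smooth regularizer and solve it by Bregman proximal DC algorithms.
Their experiments restore nonnegative images under motion blur, Gaussian blur, and Poisson noise.
Their theory concerns stationary points, and they leave the choice of the regularization weight open.
This raises a basic question.
For such kernels and such noise, can an efficient blind method be as accurate as a well-tuned method that is given the kernel?

The known recovery theorems for a Gaussian $\tilde{\bm{A}}$ do not answer it.
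They depend on the coherence $\mu^2=m\|\bm{Ff}\|_\infty^2/\|\bm{f}\|_2^2$, where $\bm{F}$ is the unitary discrete Fourier transform.
Nuclear norm minimization is analyzed for $m\gtrsim(d_1+\mu^2d_2)\log^3m$~\cite{ahmed14}, regularized gradient descent for $m\gtrsim\mu^2(d_1+d_2)\log^2m$~\cite{li19}, and a recent invex formulation for $m\gtrsim\mu^2(d_1\log d_1+d_2)$~\cite{pinilla26}.
The optimal rates under small random noise in~\cite{chen20,pinilla26} also assume incoherence.
For a nonnegative kernel, however, $\mu^2=\|\bm{f}\|_1^2/\|\bm{f}\|_2^2$.
A uniform blur has $\mu^2=d_1$, and then all of these bounds ask for $m\gtrsim d_1d_2$.
Moreover, $\bm{Ff}$ may vanish or be exponentially small on many frequencies.

We answer the question for linear non-blind methods.
Let $\mathcal{R}_w$ be the set of outputs obtained by applying rational filters of order $w$ to $\tilde{\by}$.
For $w=2b$ it contains the exact inverse and every Tikhonov estimate built from the true kernel.
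For a scale-invariant error $\Err$ and any tolerance $\beta\in(0,1]$, our method returns $\vo$ such that, with high probability,
\begin{align*}
  \Err(\vo)^2\leq(1+\varepsilon)\inf_{\bv\in\mathcal{R}_w}\Err(\bv)^2+\beta^2 .
\end{align*}
This holds for every pair $(\bg,\tilde{\by})$, provided that one vector correlated with $\bg$ is known.
Only the subspace is random.
For $D=1$ it suffices that $r\gtrsim\varepsilon^{-1}d_1\log^2(em/d_1)$, and for $D=2$ that $r\gtrsim\varepsilon^{-1}\sqrt{d_1m}\log^2(em/d_1)$ (Theorem~\ref{thm:line}).
Against filters of polynomial dynamic range, $r\gtrsim\varepsilon^{-1}d_1m^{\sigma}$ suffices for images (Theorem~\ref{thm:patch}).
As a special case, the noiseless Gaussian model of~\cite{ahmed14} is solved for every short filter from $d_2+O(d_1\log^2(em/d_1))$ samples (Corollary~\ref{cor:gauss}).

The difficulty is that $\mathcal{R}_w$ is nonconvex and its poles can be arbitrarily close to the sampled frequencies.
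Our main observation is that the difference of two rational filter outputs is nearly sparse, \emph{relative to its own norm}, in an orthogonal decomposition computed from $\tilde{\by}$ alone.
We therefore alternate between a sparse correction and a rough rational fit, and both steps are convex.

Several ingredients are borrowed.
Estimating the inverse of an unknown gain is familiar in self-calibration, where the inverse is assumed to lie in a known subspace~\cite{ling18}.
Anchor vectors appear in~\cite{bahmani19,pinilla26}.
Our subproblem is a square-root Lasso~\cite{belloni11}, and its analysis uses decomposability~\cite{negahban12} and the first-order argument of~\cite{koltchinskii11}.
Alternating two approximate projections follows the spirit of~\cite{hegde15}.
The decomposition is a weighted form of Alpert's multiwavelets~\cite{alpert93}, and the link between rational functions and splines is classical~\cite{petrushev87}.
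The rational fit combines the usual linearization of Chebyshev approximation~\cite{cheney61} with an error locator as in~\cite{welch86}.

Section~2 formulates the benchmark, gives the algorithm, and proves its stability for a general regularizer.
Section~3 constructs two regularizers and derives the main results.
Section~4 lists limitations and open questions.

\paragraph*{Notation}
We put $\hg=\bm{Fg}$ and $\by=\bm{F}\tilde{\by}$.
We regard $\CC^m$ as a real Euclidean space with $\langle\bu,\bv\rangle=\re(\bu^{\mathsf{H}}\bv)$ and norm $\|\cdot\|$, and $\bm{\gamma}$ is a standard Gaussian vector in this space.
The orthogonal projection onto $\hg^{\perp}$ is $\Pi$.
The restriction of $\bv$ to an index set $Z$ is $\bv_Z$.
The letters $C$ and $c$ denote positive absolute constants that may change between statements.
Convex programs are assumed to be solved exactly, and we measure the cost by their number and size.

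\section{Proposed Method}
\subsection{Rational Reformulation}
Throughout the paper we work under the following assumption.
\begin{assumption}
\label{ass:subspace}
We have $\bg\neq\bm{0}$.
Conditionally on $(\bg,\tilde{\by})$, the range of $\tilde{\bm{A}}$ is uniformly distributed among the $d_2$-dimensional subspaces of $\R^m$ that contain $\bg$.
\end{assumption}
This holds when $\tilde{\bm{A}}$ has independent standard Gaussian entries, $\bm{x}^{\circ}\neq\bm{0}$ is fixed, and $(\bm{f},\bm{n})$ depends on $\tilde{\bm{A}}$ only through $\bg$.
Poisson noise is an example.
It also holds for an arbitrary fixed image if we know $\bm{\Gamma}_0\bg$ for an independent $(r+1)\times m$ Gaussian matrix $\bm{\Gamma}_0$ and use the subspace $\{\bm{z}\mid\bm{\Gamma}_0\bm{z}\in\R\,\bm{\Gamma}_0\bg\}$.
We condition on $(\bg,\tilde{\by})$ unless stated otherwise.

\begin{definition}[Rational deconvolutions]
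For $j\in\mathbb{Z}_n^D$, let $\bm{\zeta}_j=(e^{-2\pi\mathrm{i}j_1/n},\dots,e^{-2\pi\mathrm{i}j_D/n})$.
The set $\mathcal{R}_w$ consists of all $\bv\in\CC^m$ for which there are polynomials $p\neq0$ and $q$, of degree at most $w$ in each variable, such that
\begin{align}
  \label{eq:rational}
  p(\bm{\zeta}_j)\,v_j=q(\bm{\zeta}_j)\,y_j\quad\text{for all } j.
\end{align}
\end{definition}
In the signal domain, \eqref{eq:rational} is a linear difference equation.
If $\bm{n}=\bm{0}$, then $\hg\in\mathcal{R}_b$, even when $\bm{Ff}$ has zeros.
For arbitrary $\bm{n}$ and $\lambda>0$, consider the non-blind Tikhonov estimate
\begin{align}
  \label{eq:tikhonov}
  \bg_\lambda=\argmin_{\bm{z}\in\R^m}\{\|\bm{f}*\bm{z}-\tilde{\by}\|^2+\lambda\|\bm{z}\|^2\}.
\end{align}
Its normal equation, multiplied by a monomial, shows that $\bm{F}\bg_\lambda\in\mathcal{R}_{2b}$.
The same is true for quadratic penalties on finite differences of order less than $b$.

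The scale of $\bg$ cannot be determined, so we fix it by a linear constraint.
\begin{definition}[Anchor and error]
A unit vector $\ba\in\CC^m$ is an $\alpha$-anchor, $\alpha\in(0,1]$, if $|\langle\ba,\hg\rangle|\geq\alpha\|\hg\|$.
The error of $\bv$ is
\begin{align*}
  \Err(\bv)=\frac{\min_{t\in\R}\|\bv-t\hg\|}{|\langle\ba,\bv\rangle|}=\frac{\|\Pi\bv\|}{|\langle\ba,\bv\rangle|},
\end{align*}
with $\Err(\bv)=\infty$ when the denominator vanishes.
\end{definition}
For a nonnegative image we take $\ba=\bm{F1}/\sqrt{m}$.
Then $\alpha$ is a lower bound on the mean intensity divided by the root mean square intensity.
Corollary~\ref{cor:gauss} computes an anchor from the data in the Gaussian model.

Put $\bv^{\circ}=\hg/\langle\ba,\hg\rangle$, so that $1\leq\|\bv^{\circ}\|\leq1/\alpha$.
For $\be\perp\ba$, the Cauchy--Schwarz inequality in $\ba^{\perp}$ gives $\langle\be,\hg\rangle^2\leq(1-\|\bv^{\circ}\|^{-2})\|\be\|^2\|\hg\|^2$.
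Hence
\begin{align}
  \label{eq:anchor}
  \|\Pi\be\|\geq\|\be\|/\|\bv^{\circ}\|\geq\alpha\|\be\|\quad\text{for }\be\perp\ba.
\end{align}
In particular, $\Err$ is equivalent to the usual relative error:
\begin{align}
  \label{eq:relative}
  \alpha\,\Err(\bv)\leq\|\bv-\bv^{\circ}\|/\|\bv^{\circ}\|\leq\Err(\bv)\quad\text{if }\langle\ba,\bv\rangle=1.
\end{align}
The restored image $\re(\bm{F}^{\mathsf{H}}\bv)$ obeys the same upper bound because $\bm{F}^{\mathsf{H}}\bv^{\circ}$ is real.

We use the subspace only through $r$ linear equations satisfied by $\hg$.
\begin{lemma}
\label{lem:checks}
From the range of $\tilde{\bm{A}}$ one can generate a real-linear map $\Phi:\CC^m\to\R^r$ distributed as $r^{-1/2}\bm{\Gamma}\Pi$, where $\bm{\Gamma}$ is an $r\times2m$ standard Gaussian matrix.
\end{lemma}
\begin{proof}
Let the rows of $\bm{Y}\in\R^{r\times m}$ be a uniformly random orthonormal basis of the orthogonal complement of the range.
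By Assumption~\ref{ass:subspace}, they form a uniformly random $r$-frame in $\bg^{\perp}\subset\R^m$.
Draw independent standard Gaussian matrices $\bm{X}\in\R^{r\times(m-1)}$ and $\bm{X}'\in\R^{r\times m}$.
In the polar decomposition of a Gaussian matrix, the frame is uniform and independent of the positive factor.
Thus $(\bm{XX}^{\mathsf{T}})^{1/2}\bm{Y}$ has independent standard Gaussian rows in $\bg^{\perp}$, and we may take
\begin{align*}
  \Phi\bv=r^{-1/2}\big((\bm{XX}^{\mathsf{T}})^{1/2}\bm{Y}\re(\bm{F}^{\mathsf{H}}\bv)+\bm{X}'\im(\bm{F}^{\mathsf{H}}\bv)\big).\tag*{\qedhere}
\end{align*}
\end{proof}

\subsection{Recentered Regularization Algorithm}
The algorithm needs a non-smooth regularizer $G$ and a map $\mathcal{C}$ that chooses its center.
We first state what is required of them.
\begin{definition}[Adapted pair]
\label{def:adapted}
Let $\mathcal{V}\subset\CC^m$ be closed under multiplication by real numbers, $S\geq1$, and $\beta\in(0,1]$.
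A norm $G$ and a map $\mathcal{C}:\CC^m\to\CC^m$ are $(S,\beta)$-adapted to $\mathcal{V}$ if the following hold:
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\item $\mathbb{E}\sup\{\langle\bm{\gamma},\be\rangle\mid G(\be)+\|\be\|\leq1\}\leq\sqrt{S}$.
\item For all $\vs\in\mathcal{V}$ and $\bv,\be\in\CC^m$, the vector $\bd=\vs-\mathcal{C}(\bv)$ satisfies
\begin{align*}
  G(\bd+\be)\geq G(\bd)+G(\be)-2\big(\|\be\|+\|\bv-\vs\|+\beta\big).
\end{align*}
\end{enumerate}
\end{definition}

\begin{algorithm}[H]
\caption{Recentered non-smooth regularization}
\label{alg:main}
\begin{algorithmic}
\State\textbf{Input:} $\Phi$, an $\alpha$-anchor $\ba$, a pair $(G,\mathcal{C})$, and $\varepsilon,\beta\in(0,1]$.
\State Set $\bv^0=\bm{0}$, $\theta=\alpha\sqrt{\varepsilon}/54$, and $K=1+\lceil\log_3(1/(\varepsilon\beta^2))\rceil$.
\For{$k=1,\dots,K$}
\State Set $\bu^k=\mathcal{C}(\bv^{k-1})$ and compute
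\begin{align}
  \label{eq:subproblem}
  \bv^k\in\argmin_{\langle\ba,\bv\rangle=1}\{\|\Phi\bv\|+\theta\,G(\bv-\bu^k)\}.
\end{align}
\EndFor
\State\textbf{Output:} $\vo=\sum_{k=1}^K3^k\bv^k\big/\sum_{k=1}^K3^k$.
\end{algorithmic}
\end{algorithm}

Subproblem~\eqref{eq:subproblem} is convex and coercive.
For both regularizers of Section~3 it is a second-order cone program.

\begin{remark}
The weight $\theta$ depends on neither the kernel nor the noise level.
It differs in role from the weight of the $\ell_1$ penalty on the filter in the experiments of~\cite{takahashi22}.
That weight can be changed at will by the rescaling $(\bm{f},\bg)\mapsto(\bm{f}/t,t\bg)$, and we do not attempt to tune it.
\end{remark}

\subsection{Stability Analysis}
We use the matrix deviation inequality~\cite{liaw17} in the following form.
For a bounded set $T$ containing $\bm{0}$ and for $t\geq0$, with probability at least $1-2e^{-t^2}$,
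\begin{align}
  \label{eq:deviation}
  \sup_{\bm{z}\in T}\big|\|\bm{\Gamma z}\|-\sqrt{r}\|\bm{z}\|\big|
  \leq C\Big(\mathbb{E}\sup_{\bm{z}\in T}\langle\bm{\gamma},\bm{z}\rangle+t\sup_{\bm{z}\in T}\|\bm{z}\|\Big).
\end{align}

\begin{lemma}
\label{lem:deviation}
Let $G$ satisfy Definition~\ref{def:adapted}(i), and put $N(\be)=G(\be)+\|\be\|$.
Fix $\bet\perp\hg$ and $\delta\in(0,1]$, and let $r\geq CS/\delta^2$.
With probability at least $1-2e^{-c\delta^2r}$, all $\be\in\CC^m$ satisfy
\begin{align}
  \big|\|\Phi\be\|-\|\Pi\be\|\big|&\leq\delta N(\be),\label{eq:dev1}\\
  \big|\|\Phi(\bet+\be)\|-\|\bet+\Pi\be\|\big|&\leq\delta\max\{\|\bet\|,N(\be)\},\label{eq:dev2}\\
  |\langle\Phi\bet,\Phi\be\rangle-\langle\bet,\Pi\be\rangle|&\leq\delta\|\bet\|N(\be).\label{eq:dev3}
\end{align}
\end{lemma}
\begin{proof}
Let $T=\{\bm{z}+\Pi\be\mid\bm{z}\in\R\bet,\ \|\bm{z}\|\leq1,\ N(\be)\leq1\}$.
Its radius is at most $2$.
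Since a projection does not increase the Gaussian width, the expectation in~\eqref{eq:deviation} is at most $1+\sqrt{S}$.
Taking $t=c\delta\sqrt{r}$, we get $|\|\Phi\bm{z}\|-\|\bm{z}\||\leq\delta/3$ on $T$.
By homogeneity, this gives~\eqref{eq:dev1} and~\eqref{eq:dev2}.
It also gives $|\|\Phi\bm{z}\|^2-\|\bm{z}\|^2|\leq2\delta$ on $T$.
Polarization with the points $\bet/\|\bet\|\pm\Pi\be/N(\be)$ proves~\eqref{eq:dev3}, which is trivial if $\bet$ or $\be$ is zero.
\end{proof}

The next theorem shows that the algorithm competes with the best element of $\mathcal{V}$.
\begin{theorem}
\label{thm:abstract}
Let $\ba$ be an $\alpha$-anchor and let $(G,\mathcal{C})$ be $(S,\beta)$-adapted to $\mathcal{V}$, all chosen independently of $\Phi$.
If $r\geq CS/(\alpha^2\varepsilon)$, then with probability at least $1-2e^{-c\alpha^2\varepsilon r}$, the output of Algorithm~\ref{alg:main} satisfies
\begin{align}
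  \label{eq:oracle}
  \Err(\vo)^2\leq(1+\varepsilon)\inf_{\bv\in\mathcal{V}}\Err(\bv)^2+\beta^2.
\end{align}
\end{theorem}
\begin{proof}
We may assume that the infimum is finite.
Fix $\vs\in\mathcal{V}$ with $\langle\ba,\vs\rangle=1$ such that $E_\sharp:=\Err(\vs)$ satisfies $E_\sharp^2\leq\inf_{\mathcal{V}}\Err^2+\beta^2/9$.
Put $\bet=\Pi\vs$, so that $\|\bet\|=E_\sharp$ and $\Phi\vs=\Phi\bet$.
We work on the event of Lemma~\ref{lem:deviation} with $\delta=\theta/16$.

Let $\Delta_k=\|\bv^k-\vs\|$.
Fix $k\geq1$ and write
\begin{align*}
  \be=\bv^k-\vs,\qquad E_k=\Err(\bv^k)=\|\bet+\Pi\be\|,\qquad B=\Delta_k+\Delta_{k-1}+\beta.
\end{align*}
Definition~\ref{def:adapted}(ii) gives
\begin{align}
  \label{eq:gain}
  G(\bv^k-\bu^k)-G(\vs-\bu^k)\geq N(\be)-3B.
\end{align}
We claim that
\begin{align}
  \label{eq:claim}
  E_k^2+\tfrac13\|\Pi\be\|^2\leq E_\sharp^2+9\theta E_kB.
\end{align}
If $E_k\leq E_\sharp/2$, then $\|\Pi\be\|\leq3E_\sharp/2$ and the left side is at most $E_\sharp^2$.
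So assume $E_\sharp<2E_k$, which implies $\|\Pi\be\|\leq3E_k$.
If $\theta B\geq E_k$, the left side is at most $4E_k^2\leq4\theta E_kB$.
It remains to treat the case $\theta B<E_k$.

Comparing the values of~\eqref{eq:subproblem} at $\bv^k$ and $\vs$, and using~\eqref{eq:gain} and~\eqref{eq:dev2}, we obtain
\begin{align*}
  \theta N(\be)\leq\|\Phi\bet\|+3\theta B\leq(1+\delta)E_\sharp+3E_k\leq6E_k.
\end{align*}
Hence $\delta\max\{E_\sharp,N(\be)\}\leq E_k/2$, and~\eqref{eq:dev2} gives $E_k/2\leq\|\Phi\bv^k\|\leq3E_k/2$.
In particular, $\|\Phi\,\cdot\,\|$ is differentiable at $\bv^k$.
The directional derivative of the objective at $\bv^k$ toward $\vs$ is nonnegative.
By the convexity of $G$ and~\eqref{eq:gain}, this yields
\begin{align*}
  \langle\Phi\bv^k,\Phi\be\rangle\leq\theta\|\Phi\bv^k\|\,(3B-N(\be))\leq\tfrac92\theta E_kB-\tfrac12\theta E_kN(\be).
\end{align*}
On the other hand, \eqref{eq:dev1} and~\eqref{eq:dev3} give
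\begin{align*}
  \langle\Phi\bv^k,\Phi\be\rangle
  &=\langle\Phi\bet,\Phi\be\rangle+\|\Phi\be\|^2\\
  &\geq\langle\bet+\Pi\be,\Pi\be\rangle-\delta N(\be)\,(E_\sharp+2\|\Pi\be\|)\\
  &\geq\tfrac12\big(E_k^2-E_\sharp^2+\|\Pi\be\|^2\big)-8\delta E_kN(\be).
\end{align*}
Since $8\delta=\theta/2$, the terms with $N(\be)$ cancel, and~\eqref{eq:claim} follows.

Now $\be\perp\ba$, so $\|\Pi\be\|\geq\alpha\Delta_k$ by~\eqref{eq:anchor}.
Also, $9\theta E_kx\leq(\varepsilon E_k^2+\alpha^2x^2)/12$ for every $x$.
Applying this to the three terms of $B$ turns~\eqref{eq:claim} into
\begin{align*}
  \Big(1-\frac{\varepsilon}{4}\Big)E_k^2+\frac{\alpha^2}{4}\Delta_k^2\leq E_\sharp^2+\frac{\beta^2}{12}+\frac{\alpha^2}{12}\Delta_{k-1}^2.
\end{align*}
After multiplication by $3^k$ and summation over $k$, the terms with $\Delta_k$ telescope.
The function $\Err^2$ is convex on $\{\langle\ba,\bv\rangle=1\}$, and therefore
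\begin{align*}
  \Big(1-\frac{\varepsilon}{4}\Big)\Err(\vo)^2\leq E_\sharp^2+\frac{\beta^2}{12}+3^{-K}\frac{\alpha^2}{4}\Delta_0^2.
\end{align*}
By~\eqref{eq:relative}, $\alpha\Delta_0=\alpha\|\vs\|\leq1+E_\sharp$.
As $3^{-K}\leq\varepsilon\beta^2$, the right side is at most $(1+\varepsilon/2)E_\sharp^2+7\beta^2/12$.
Thus $\Err(\vo)^2\leq(1+\varepsilon)E_\sharp^2+7\beta^2/9$, and the choice of $\vs$ gives~\eqref{eq:oracle}.
\end{proof}

\section{Regularizers for Image Deblurring}
\subsection{A Multiwavelet Regularizer for All Rational Filters}
\label{sec:line}
Let $1\leq w<n/2$, and put
\begin{align*}
  \kappa=w/n,\qquad\ell=\lceil\log_2(128/\kappa)\rceil,\qquad s=\lceil C_0\kappa m\log(e/\kappa)\rceil,\qquad J=\lceil\log_2n\rceil,
\end{align*}
where $C_0\geq2$ is an absolute constant fixed in Lemma~\ref{lem:tree}.
A \emph{line} is a set of $n$ frequencies on which only $j_1\in\{0,\dots,n-1\}$ varies, and we write $z_j=e^{-2\pi\mathrm{i}j_1/n}$.
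For $0\leq i\leq J$, each line is cut into $2^i$ \emph{cells} of level $i$ by the conditions $j_1/n\in[t2^{-i},(t+1)2^{-i})$, $0\leq t<2^i$.
A cell corresponds to an arc of the unit circle and has two children if $i<J$.
A cell of level $J$ contains at most one frequency.

For a cell $I$ of level less than $J$, let
\begin{align}
  \label{eq:local}
  U_I=\{(y_j\phi(z_j))_{j\in I}\mid\phi\text{ is a complex polynomial of degree}<\ell\},
\end{align}
extended by zero outside $I$.
At level $J$, let $U_I=\CC^I$.
If $I'$ and $I''$ are the children of $I$, then $U_I\subset U_{I'}\oplus U_{I''}$.
Let $W_I$ be the orthogonal complement of $U_I$ in $U_{I'}\oplus U_{I''}$, except that $W_I=U_{I'}\oplus U_{I''}$ at level $0$.

A \emph{tree} is a set $\mathcal{T}$ of cells of level less than $J$ that contains all cells of level $0$ and is closed under taking parents.
Its \emph{leaves} are the children of its members that are not in $\mathcal{T}$.
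They partition the frequencies, and induction on $|\mathcal{T}|$ gives the orthogonal decomposition
\begin{align}
  \label{eq:leaves}
  \bigoplus_{I\in\mathcal{T}}W_I=\bigoplus_{I\text{ leaf of }\mathcal{T}}U_I.
\end{align}
In particular, $\CC^m$ is the orthogonal sum of at most $2m$ spaces $W_I$, each of real dimension at most $4\ell$.
With $\Pi_I$ the projection onto $W_I$, the regularizer is
\begin{align}
  \label{eq:G}
  G(\bv)=s^{-1/2}\sum_I\|\Pi_I\bv\|.
\end{align}

We define $\bu=\mathcal{C}(\bv)$ on each line $\Lambda$ separately.
For $\tau>0$, consider the convex feasibility problem in $P,Q\in\operatorname{span}_{\CC}\{z^i\mid|i|\leq2w\}$ given by
\begin{align}
  \label{eq:fit}
  \sum_{j\in\Lambda}P(z_j)=1,\qquad P(z_j)\geq0,\qquad|y_jQ(z_j)-v_jP(z_j)|\leq\tau P(z_j)\quad(j\in\Lambda).
\end{align}
It is feasible for $\tau\geq\|\bv\|_\infty$.
Take a solution for the smallest feasible $\tau\in\{2^i\beta/\sqrt{m}\mid i=0,1,\dots\}$, which requires $O(\log(2+\sqrt{m}\|\bv\|_\infty/\beta))$ tests.
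Set $u_j=y_jQ(z_j)/P(z_j)$ if $P(z_j)>0$, and $u_j=v_j$ otherwise.
In both cases $|u_j-v_j|\leq\tau$.
Problems~\eqref{eq:subproblem} and~\eqref{eq:fit} have $O(m)$ variables.

The following lemma places no condition on the location or separation of the poles.
\begin{lemma}
\label{lem:arcs}
Let $R$ be a rational function that is zero or has at most $\nu$ zeros and poles in $\CC$, counted with multiplicity.
Cut the unit circle into $2^i$ equal arcs.
On each arc, with at most $1101\nu$ exceptions, $R$ is finite and $|R-\phi|\leq41\cdot2^{-\ell}|R|$ for some polynomial $\phi$ of degree less than $\ell$.
\end{lemma}
\begin{proof}
Assume $R\neq0$ and put $\rho=\pi2^{-i}$.
Call an arc with midpoint $z_0$ regular if $R$ has no zero or pole in the disc $|z-z_0|\leq2\rho$ and $|R'/R|\leq1/\rho$ there.
If $z$ lies on a regular arc, then $|z-z_0|\leq\rho$, and $|R|\leq e^3|R(z)|$ on the whole disc.
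By Cauchy's estimates, the Taylor polynomial at $z_0$ has error at most $2e^32^{-\ell}|R(z)|\leq41\cdot2^{-\ell}|R(z)|$ at $z$.
It remains to count the irregular arcs.

Write $R'/R=\sum_\xi\pm(z-\xi)^{-1}$, where $\xi$ runs over the zeros and poles.
We first recall the classical weak-type bound
\begin{align}
  \label{eq:weak}
  \operatorname{meas}\{z\mid|z|=1,\ |R'(z)/R(z)|>t\}\leq16\nu/t
\end{align}
for normalized arc length.
It is trivial for $t<2\nu$, so let $t\geq2\nu$.
On the circle, $z/(z-\xi)$ equals $1-(1-z/\xi)^{-1}$ if $|\xi|\geq1$, and it equals the conjugate of $(1-\bar{\xi}z)^{-1}$ if $|\xi|<1$.
Grouping the terms by type and sign gives $|R'/R|\leq\nu+\sum_{h=1}^4|\psi_h|$.
Here each $\psi_h$ is rational, is analytic with nonnegative real part in the open unit disc, and has $\psi_h(0)\geq0$, and $\sum_h\psi_h(0)\leq\nu$.
For $t'>0$, the function $\re(\psi_h/(\psi_h+t'))$ is bounded, harmonic, and nonnegative, and it is at least $1/2$ where $|\psi_h|\geq t'$.
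The mean value property gives $\operatorname{meas}\{|\psi_h|\geq t'\}\leq2\psi_h(0)/t'$.
Taking $t'=t/8$ proves~\eqref{eq:weak}.

Next, give an arc the weight $\sum_\xi\min\{1,\rho^2/|z_0-\xi|^2\}$.
If a midpoint is $h$ steps around the circle from the midpoint nearest to $\xi$, its distance from $\xi$ is at least $2\rho h/\pi$.
Each $\xi$ therefore contributes at most $1+\pi^4/12<10$ to the total weight, and at most $1000\nu$ arcs have weight above $1/100$.

For any other arc, all $\xi$ satisfy $|z_0-\xi|\geq10\rho$.
On its disc we then have
\begin{align*}
  |(R'/R)'(z)|\leq\sum_\xi|z-\xi|^{-2}\leq\frac{25}{16}\sum_\xi|z_0-\xi|^{-2}\leq\frac{1}{64\rho^2},
\end{align*}
so $R'/R$ varies by at most $1/(16\rho)$ there.
If such an arc is irregular, then $|R'/R|>1/(2\rho)$ on all of it.
Each arc has measure $\rho/\pi$, so by~\eqref{eq:weak} there are at most $32\pi\nu\leq101\nu$ of these arcs.
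\end{proof}

\begin{lemma}
\label{lem:tree}
Let $\bd\in\CC^m$ and $|Z|\leq6\kappa m$.
Suppose that each line has a rational function $R$ as in Lemma~\ref{lem:arcs}, with $\nu=10w$, such that $d_j=y_jR(z_j)$ for all $j\notin Z$ on that line.
Then there is a tree $\mathcal{T}$ with $|\mathcal{T}|\leq s$ such that every leaf $I$ of level less than $J$ is disjoint from $Z$ and admits a polynomial $\phi$ of degree less than $\ell$ with
\begin{align}
  \label{eq:pointwise}
  |d_j-y_j\phi(z_j)|\leq(\kappa/3)|d_j|\quad(j\in I).
\end{align}
Moreover, $\big(\sum_{I\notin\mathcal{T}}\|\Pi_I\bd\|^2\big)^{1/2}\leq(\kappa/3)\|\bd_{Z^c}\|$.
\end{lemma}
\begin{proof}
Start with the cells of level $0$.
Repeatedly add any child of level less than $J$ that meets $Z$ or whose arc is an exception in Lemma~\ref{lem:arcs}.
Since there are $m/n$ lines, level $i$ of the resulting tree has at most $\min\{2^im/n,\,11016\kappa m\}$ cells.
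The levels with $2^i\leq w$ contribute at most $2\kappa m$ cells, and there are at most $\log_2(2/\kappa)$ other levels.
Hence $|\mathcal{T}|\leq s$ for a suitable $C_0$.
The bound~\eqref{eq:pointwise} holds because $41\cdot2^{-\ell}\leq\kappa/3$.
On a leaf of level $J$ we have $\bd_I\in U_I$, so the last assertion follows from~\eqref{eq:leaves}.
\end{proof}

We can now prove the main theorem.
\begin{theorem}
\label{thm:line}
Let $\bg\neq\bm{0}$ and $\tilde{\by}$ be arbitrary, and let $\ba$ be an $\alpha$-anchor independent of $\Phi$.
If
\begin{align}
  \label{eq:checks}
  r\geq C\alpha^{-2}\varepsilon^{-1}\,w\,n^{D-1}\log^2(en/w),
\end{align}
then with probability at least $1-2e^{-c\alpha^2\varepsilon r}$, Algorithm~\ref{alg:main} with~\eqref{eq:G} and~\eqref{eq:fit} satisfies
\begin{align*}
  \Err(\vo)^2\leq(1+\varepsilon)\inf_{\bv\in\mathcal{R}_w}\Err(\bv)^2+\beta^2.
\end{align*}
\end{theorem}
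\begin{proof}
Since $\kappa m=wn^{D-1}$, by Theorem~\ref{thm:abstract} it suffices to show that $(G,\mathcal{C})$ is $(25\ell s,\beta)$-adapted to $\mathcal{R}_w$.

We begin with condition~(i).
Put $\Xi^2=\sum_I(\|\Pi_I\bm{\gamma}\|-4\sqrt{\ell})_+^2$.
Then
\begin{align*}
  \langle\bm{\gamma},\be\rangle\leq\sum_I\|\Pi_I\bm{\gamma}\|\,\|\Pi_I\be\|\leq4\sqrt{\ell s}\,G(\be)+\Xi\|\be\|.
\end{align*}
Since $\mathbb{E}\|\Pi_I\bm{\gamma}\|\leq2\sqrt{\ell}$, Gaussian concentration gives $\mathbb{P}(\|\Pi_I\bm{\gamma}\|>4\sqrt{\ell}+t)\leq e^{-2\ell-t^2/2}$.
Hence $\mathbb{E}\,\Xi^2\leq4me^{-2\ell}\leq s$, and the expectation in~(i) is at most $5\sqrt{\ell s}$.

For condition~(ii), let $\vs$ satisfy~\eqref{eq:rational}, and put $\bu=\mathcal{C}(\bv)$ and $\bd=\vs-\bu$.
On a line $\Lambda$, the polynomials $p$ and $q$ restrict to univariate polynomials $p_\Lambda$ and $q_\Lambda$.
Call $\Lambda$ null if $p_\Lambda=0$.
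For $D=1$ there is no null line.
For $D=2$ there are at most $w$, since some coefficient of $p$ in the first variable is a nonzero polynomial of degree at most $w$ in the second.
Thus the null lines contain at most $\kappa m$ frequencies.

Fix a line $\Lambda$ that is not null.
Let $\chi$ be the monic polynomial of degree $w$ that vanishes at $w$ points $z_j$ where $|v_j-v_j^{\sharp}|$ is largest.
On the unit circle, define
\begin{align*}
  P_0=|p_\Lambda|^2|\chi|^2,\qquad Q_0=q_\Lambda\overline{p_\Lambda}\,|\chi|^2.
\end{align*}
Both lie in the span used in~\eqref{eq:fit}, and $\sum_{j\in\Lambda}P_0(z_j)>0$ because $2w<n$.
By~\eqref{eq:rational},
\begin{align*}
  |y_jQ_0(z_j)-v_jP_0(z_j)|=|v_j^{\sharp}-v_j|\,P_0(z_j)\leq w^{-1/2}\|(\bv-\vs)_\Lambda\|\,P_0(z_j).
\end{align*}
After normalization this pair is admissible in~\eqref{eq:fit}.
The selected $\tau$ is therefore at most $\max\{\beta/\sqrt{m},\,2w^{-1/2}\|(\bv-\vs)_\Lambda\|\}$.

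Let $(P,Q)$ be the selected solution on $\Lambda$.
Let $Z$ consist of the null lines and, on the other lines, of the $j$ with $p_\Lambda(z_j)P(z_j)=0$.
Then $|Z|\leq\kappa m+5w\cdot m/n=6\kappa m$.
Summing $|u_j-v_j|^2\leq\tau^2$ over the lines that are not null gives
\begin{align}
  \label{eq:rough}
  \|\bd_{Z^c}\|\leq\|\bv-\vs\|+\beta+2\kappa^{-1/2}\|\bv-\vs\|\leq3\kappa^{-1/2}(\|\bv-\vs\|+\beta).
\end{align}
Outside $Z$ we have $d_j=y_jR(z_j)$ with $R=q_\Lambda/p_\Lambda-Q/P$, a quotient of polynomials of degree at most $5w$.
On null lines we take $R=0$.
Let $\mathcal{T}$ be the tree of Lemma~\ref{lem:tree}.
The triangle inequality in each $W_I$ gives
\begin{align*}
  G(\bd+\be)\geq G(\bd)+G(\be)-\frac{2}{\sqrt{s}}\sum_{I\in\mathcal{T}}\|\Pi_I\be\|-\frac{2}{\sqrt{s}}\sum_{I\notin\mathcal{T}}\|\Pi_I\bd\|.
\end{align*}
The first sum is at most $\sqrt{s}\|\be\|$.
By Lemma~\ref{lem:tree} and~\eqref{eq:rough}, the second is at most
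\begin{align*}
  \sqrt{2m}\,\frac{\kappa}{3}\|\bd_{Z^c}\|\leq\sqrt{2\kappa m}\,(\|\bv-\vs\|+\beta)\leq\sqrt{s}\,(\|\bv-\vs\|+\beta).
\end{align*}
This proves~(ii).
\end{proof}

\subsection{A Patch Regularizer with Nearly Minimal Codimension}
For images, \eqref{eq:checks} is of order $wn$ up to logarithms, whereas a rational filter has $O(w^2)$ parameters.
We nearly close this gap for filters of bounded dynamic range, at the price of much larger programs.
Assume $\by\neq\bm{0}$ and normalize $\|\by\|=1$.
For $M\geq m$, let $\mathcal{R}_{w,M}$ be the set of $\bv$ with $\langle\ba,\bv\rangle=1$ that satisfy~\eqref{eq:rational} with $1\leq|p|\leq M$ and $|q|\leq M$ on the whole torus.

\begin{theorem}
\label{thm:patch}
Let $\ba$ be an $\alpha$-anchor independent of $\Phi$, let $H\geq2$, and put $h=\lceil\log(32M^4)/\log H\rceil$.
There is a pair $(G,\mathcal{C})$, computed from $\by$, for which each iteration of Algorithm~\ref{alg:main} consists of an enumeration and a second-order cone program, both of size $M^{O(h^D)}$, with the following property.
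If
\begin{align*}
  r\geq C\alpha^{-2}\varepsilon^{-1}(Hhw)^D\log M,
\end{align*}
then with probability at least $1-2e^{-c\alpha^2\varepsilon r}$,
\begin{align*}
  \Err(\vo)^2\leq(1+\varepsilon)\Big(\inf_{\bv\in\mathcal{R}_{w,M}}\Err(\bv)+\frac1M\Big)^2+\beta^2.
\end{align*}
\end{theorem}
\begin{proof}
Cut the torus of angles $[0,2\pi)^D$ into $L^D$ equal cubes, where $L=\lceil2\pi Hw\rceil$.
A patch is the set of frequencies in one cube.
Use affine coordinates $\bm{\xi}\in[-1,1]^D$ on each cube, and put $\tau=M^{-3}/16$.
Let $\mathcal{P}$ be the set of polynomials in $\bm{\xi}$ of total degree less than $h$ whose coefficients lie in $\frac{\tau}{2h^D}(\mathbb{Z}+\mathrm{i}\mathbb{Z})$ and have modulus at most $2M$.
As $h\leq C\log M$, we have $|\mathcal{P}|\leq M^{Ch^D}$.

For a patch $I$, let $\mathcal{A}_I$ be the set of vectors $(y_jq'(\bm{\xi}_j)/p'(\bm{\xi}_j))_{j\in I}$ with $p',q'\in\mathcal{P}$ and all denominators nonzero.
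Let $\mathcal{V}$ be the set of vectors whose restriction to each patch $I$ is a real multiple of an element of $\mathcal{A}_I$.
Let $\mathcal{C}(\bv)$ be a nearest point of $\mathcal{V}$, which is found by enumeration in each patch.
Let $\mathcal{W}$ consist of the real spans of two elements of the same $\mathcal{A}_I$, together with the $m$ coordinate planes.
Then $|\mathcal{W}|\leq M^{Ch^D}$.
We use the latent group norm~\cite{jacob09}
\begin{align*}
  G(\bv)=\frac{1}{2L^{D/2}}\min\Big\{\sum_{W\in\mathcal{W}}\|\bm{z}^W\|\ \Big|\ \bm{z}^W\in W,\ \sum_{W\in\mathcal{W}}\bm{z}^W=\bv\Big\}.
\end{align*}
If $\Pi_W$ is the projection onto $W$, then $\langle\bm{\gamma},\be\rangle\leq2L^{D/2}G(\be)\max_W\|\Pi_W\bm{\gamma}\|$.
The expected maximum is at most $\sqrt{2}+\sqrt{2\log|\mathcal{W}|}$.
Hence Definition~\ref{def:adapted}(i) holds with $S=C(Lh)^D\log M$.

For $\vs\in\mathcal{V}$, the vector $\bd=\vs-\mathcal{C}(\bv)$ satisfies $\|\bd\|\leq2\|\bv-\vs\|$, and each $\bd_I$ lies in a member of $\mathcal{W}$.
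Thus $G(\bd)\leq\|\bd\|/2\leq\|\bv-\vs\|$.
Condition~(ii) now follows from $G(\bd+\be)\geq G(\be)-G(\bd)$.
So Theorem~\ref{thm:abstract} applies to $\mathcal{V}$.

Finally, let $\bv\in\mathcal{R}_{w,M}$.
By Bernstein's inequality, every angular derivative of $p$ or $q$ of order $i$ is at most $Mw^i$ in modulus.
On each cube, their Taylor coefficients in $\bm{\xi}$ are therefore at most $M$, and truncation below degree $h$ has error at most $M(D\pi w/L)^h\leq MH^{-h}\leq\tau/2$.
Rounding the coefficients gives $p',q'\in\mathcal{P}$ within $\tau$ of $p$ and $q$ on the cube.
Then $|p'|\geq1/2$ and $|q'/p'-q/p|\leq4M\tau=1/(4M^2)$.
We obtain $\bv'\in\mathcal{V}$ with $\|\bv'-\bv\|\leq1/(4M^2)$.
Since $\Err(\bv)\leq\|\bv\|\leq M$,
\begin{align*}
  \Err(\bv')\leq\frac{\Err(\bv)+1/(4M^2)}{1-1/(4M^2)}\leq\Err(\bv)+\frac1M.\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{remark}
\label{rem:patch}
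Let $M$ be a fixed power of $m$.
For fixed $\sigma>0$, the choice $H=\max\{2,m^{\sigma/3}\}$ makes $h$ bounded.
The programs then have polynomial size, and $r=O(\alpha^{-2}\varepsilon^{-1}w^Dm^{\sigma})$ suffices, with constants depending on $\sigma$ and on the power.
The choice $H=2$ needs only $r=O(\alpha^{-2}\varepsilon^{-1}w^D\log^{D+1}m)$, with programs of quasi-polynomial size.
\end{remark}

\subsection{Comparisons with Non-blind Deblurring and the Gaussian Model}
We first specialize the results to nonnegative images, the situation considered in~\cite{takahashi22}.
\begin{corollary}
\label{cor:tikhonov}
Let $\bg\geq\bm{0}$ satisfy $\|\bg\|_1\geq\alpha\sqrt{m}\|\bg\|$, and let $\ba=\bm{F1}/\sqrt{m}$.
Let the kernel of side $b$ and the noise in~\eqref{eq:model} be arbitrary.
If $r\geq C\alpha^{-2}\varepsilon^{-1}bn^{D-1}\log^2(en/b)$, then with probability at least $1-2e^{-c\alpha^2\varepsilon r}$, the method of Subsection~\ref{sec:line} with $w=2b$ satisfies
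\begin{align*}
  \Err(\vo)^2\leq(1+\varepsilon)\inf_{\lambda>0}\Err(\bm{F}\bg_\lambda)^2+\beta^2,
\end{align*}
where $\bg_\lambda$ is the non-blind estimate~\eqref{eq:tikhonov}.
\end{corollary}
\begin{proof}
The vector $\ba$ is an $\alpha$-anchor, and $r<m$ forces $w<n/2$ when $C$ is large.
Since $\bm{F}\bg_\lambda\in\mathcal{R}_{2b}$, Theorem~\ref{thm:line} applies.
\end{proof}

Suppose in addition that $\bm{f}\geq\bm{0}$ has unit sum, $\tilde{\by}\geq\bm{0}$, and $\|\by\|=1$.
Let $\varphi$ be the transfer function of $\bm{f}$, so that $|\varphi|\leq1$.
Up to a monomial, the normalized Tikhonov estimate satisfies~\eqref{eq:rational} with $p=1+|\varphi|^2/\lambda$ and $q=(1+1/\lambda)\bar{\varphi}/y_0$, where $y_0\geq m^{-1/2}$.
It thus belongs to $\mathcal{R}_{2b,M}$ whenever $\lambda\geq2\sqrt{m}/M$.
By Remark~\ref{rem:patch}, codimension $O(\alpha^{-2}\varepsilon^{-1}d_1m^{\sigma})$ is enough to compete with all these values of $\lambda$, up to the additive error $1/M$.

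We next turn to the model of~\cite{ahmed14}, where no anchor has to be supplied.
\begin{corollary}
\label{cor:gauss}
Let $\tilde{\bm{A}}$ be standard Gaussian and $\bm{x}^{\circ}\neq\bm{0}$ be fixed.
Put $\omega=\dist(\hg,\mathcal{R}_w)/\|\hg\|$ and suppose that
\begin{align*}
  m\geq d_2+Cwn^{D-1}\log^2(en/w).
\end{align*}
Outside an event of probability $Ce^{-cr}$, the following holds whenever $\omega<1/10$.
One singular value decomposition followed by Algorithm~\ref{alg:main} recovers $\bg$ up to scale with relative error at most $2\omega+\beta$.
In particular, for $D=1$, $\bm{n}=\bm{0}$, and any filter $\bm{f}\neq\bm{0}$ with $d_1$ taps, relative error $\beta$ is reached in $O(\log(2/\beta))$ iterations once
\begin{align*}
  m\geq d_2+Cd_1\log^2(em/d_1).
\end{align*}
\end{corollary}
\begin{proof}
Normalize $\|\bm{x}^{\circ}\|=1$, so that $\bg$ is standard Gaussian.
For each index set $X$, the norm $\|\hg_X\|$ is a $1$-Lipschitz function of $\bg$ with second moment $|X|$.
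By concentration and a union bound, there is an absolute $c_0>0$ such that, with probability at least $1-Ce^{-cm}$,
\begin{align}
  \label{eq:spread}
  \|\hg_X\|\leq\|\hg\|/10\quad\text{whenever }|X|\leq c_0m.
\end{align}
Condition on a pair $(\bg,\tilde{\by})$ with~\eqref{eq:spread} and $\omega<1/10$.
Choose $\vs\in\mathcal{R}_w$ with $\|\vs-\hg\|\leq\|\hg\|/10$.

List the frequencies line by line and cut the list into $L=\lceil4s/c_0\rceil$ consecutive segments whose sizes differ by at most one.
When $C$ is large, the hypothesis gives $\kappa\leq1/20$ and $L\leq m/2$, so every segment has between $2$ and $2m/L$ elements.
Let $U$ be the sum of the spaces~\eqref{eq:local} over these segments.
It is computed from $\by$ and has real dimension at most $2\ell L$.

Apply Lemma~\ref{lem:tree} to $\bd=\vs$ with $Z=\{j\mid p(\bm{\zeta}_j)=0\}$, which has at most $2\kappa m$ elements.
The tree has at most $2s$ leaves, each an interval of the list.
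Hence at most $2s$ segments fail to lie in a single leaf, and together they have at most $c_0m$ elements.
Every other segment lies in a leaf of level less than $J$, where~\eqref{eq:pointwise} holds.
Therefore
\begin{align*}
  \dist(\hg,U)\leq\|\hg\|/10+\|\hg-\vs\|+(\kappa/3)\|\vs\|\leq0.22\|\hg\|,
\end{align*}
and some unit vector $\be\in U$ has $\|\Pi\be\|\leq0.22$.

Split the rows of $\Phi$ into two halves and renormalize them to obtain independent maps $\Phi_1$ and $\Phi_2$.
By~\eqref{eq:deviation} on the unit ball of $\Pi U$, with probability at least $1-2e^{-cr}$ we have $\frac12\|\Pi\be\|\leq\|\Phi_1\be\|\leq\frac32\|\Pi\be\|$ for all $\be\in U$.
Let $\ba$ minimize $\|\Phi_1\ba\|$ over the unit vectors of $U$.
Then $\|\Pi\ba\|\leq0.66$, so $\ba$ is a $(3/4)$-anchor independent of $\Phi_2$.

Every $\bv$ with $\|\bv-\hg\|\leq\|\hg\|/10$ has $|\langle\ba,\bv\rangle|\geq0.65\|\hg\|$.
Hence $\inf_{\mathcal{R}_w}\Err\leq\omega/0.65$.
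Theorem~\ref{thm:line} with $\Phi_2$ and $\varepsilon=1/2$ gives $\Err(\vo)\leq2\omega+\beta$, and~\eqref{eq:relative} converts this to the relative error.
For the last assertion take $w=d_1$, so that $\omega=0$.
\end{proof}

The last bound contains no coherence parameter and holds as soon as $m$ is a sufficiently large constant multiple of $d_1+d_2$.
When $d_1=o(d_2)$, it is $(1+o(1))(d_1+d_2)$, which matches the dimension count asymptotically.

\section{Conclusion}
With a random subspace prior of small codimension and an anchor, not knowing the blur costs only a factor $1+\varepsilon$ in squared error compared with the best rational deconvolution.
The kernel may be arbitrarily ill-conditioned, the noise may depend on the image in any way, and no parameter has to be tuned to either.
The required codimension is minimal up to a squared logarithm for signals.
For images it is minimal up to a factor $m^{\sigma}$, against filters of polynomial dynamic range.

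The results have clear limits.
The subspace is random, so the fixed wavelet subspace of~\cite{takahashi22} is not covered.
The benchmark consists of linear filters and does not include total variation deblurring or estimators that use the subspace to reduce noise.
The constants are large, the enumeration in Theorem~\ref{thm:patch} is of theoretical interest only, and we report no experiments.
It remains open whether codimension $d_1$ times a power of $\log m$ suffices for images with programs of polynomial size.

\end{document}
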